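# Optimal Convergence Rates for Singularity Enriched Physics Informed Neural Networks on Polygons and Prisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singularity enriched physics informed neural network (SEPINN) adds corner or edge singular functions to a network and minimizes a sampled least-squares loss. The existing analysis is two-dimensional, bounds only the $L^2$ error, and assumes that the regular part of the solution lies in $H^3$. We treat the Poisson problem with mixed boundary conditions on polygons and prisms, with assumptions on the source alone. For a source of smoothness $s\ge0$, $N$ uniform random points and a tanh network with $O(N)$ parameters, we prove the energy error bound $N^{-(s+1)/d+\delta}$ for any $\delta>0$. We also bound the error of the learned stress intensity factors. This requires enough singular functions and a correction of the Monte Carlo weights by factors $1+o(1)$. The exponent is optimal among all randomized algorithms and exceeds the best deterministic one by $1/d$. In two dimensions we further determine the exact exponent for a truncated enrichment with large boundary penalties. On the L-shaped domain, the leading singular function alone gives $N^{-1/3}$ even for smooth sources, while one more function gives $N^{-1+\delta}$.

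**AMS subject classifications.** 65N12, 65N15, 65C05

## 1. Introduction

Neural networks are widely used as trial functions for partial differential equations. A physics informed neural network (PINN) [22] is trained by minimizing the squared residuals of the equation and the boundary conditions at sampled points. Much is known about its convergence for smooth solutions. On a domain with corners or edges, however, the solution often fails to belong to $H^2$, and that theory does not apply.

Hu, Jin and Zhou [13] proposed the singularity enriched PINN (SEPINN), which adds known singular functions with trainable coefficients to the network. Their main theorem concerns two-dimensional problems with a bounded source and a regular part in $H^3$. To guarantee an $L^2$ error $\varepsilon$, it needs about $\varepsilon^{-2}$ parameters and, once its weight bounds are inserted, more than $\varepsilon^{-300}$ sample points. It does not cover the gradient, the learned coefficients or three-dimensional problems.

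In this work we obtain optimal exponents in two and three dimensions, and find how they depend on the number of singular functions.

### 1.1. Problem setting

Let $\Omega_0\subset\mathbb R^2$ be a bounded Lipschitz polygon with vertices $\boldsymbol v_j$ and angles $\omega_j\in(0,2\pi)$. Put $\Omega=\Omega_0$ if $d=2$ and $\Omega=\Omega_0\times(0,L_z)$ if $d=3$. Each face (side, if $d=2$) belongs to $\Gamma_D$ or to $\Gamma_N$, and $|\Gamma_D|>0$. A point of $\partial\Omega_0$ where the type changes counts as a vertex. Let $H^1_D$ be the space of $H^1(\Omega)$ functions vanishing on $\Gamma_D$, and let $u\in H^1_D$ be the weak solution of
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \partial_\nu u=0\ \text{ on }\Gamma_N. \tag{1.1}$$
A norm without subscript is the $L^2$ norm over $\Omega$ or $\Omega_0$.

For $d=3$, let $Z_n$ be the orthonormal eigenfunctions of $-\partial_{x_3}^2$ with the boundary conditions of the two bases, and let $\xi_n^2$ be the eigenvalues. Write $f=\sum_nf_nZ_n$. For $d=2$ there is a single mode, $Z_0=1$ and $\xi_0=0$. We measure the source by
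$$\|f\|_s^2=\sum_n a_n^2,\qquad a_n=\|f_n\|_{H^s(\Omega_0)}+(1+\xi_n)^s\|f_n\|. \tag{1.2}$$
This is equivalent to the $H^s(\Omega)$ norm if $d=2$ or $s<1/2$. Otherwise it also encodes compatibility conditions on the two bases. On $H^1_D$, the norm $\|\cdot\|_1$ is equivalent to the $H^1$ norm.

The closest earlier results fall into four groups.

(i) *Enrichment.* Singular expansions are classical [11, 16], as is their use in finite element methods [5, 7, 10]. For networks, de Oliveira [9] studies which enrichments have a finite continuous loss, and Huang et al. [14] test a singular change of coordinates numerically.

(ii) *PINNs for regular solutions.* A fixed $L^2$ boundary penalty controls at most the $H^{1/2}$ error [20, 25]. Stronger norms have been reached by building in the boundary values [18, 23], or by imposing inverse inequalities on the trial class [17]. These rates need more than $H^2$ regularity of $u$.

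(iii) *Optimal recovery.* Bonito, DeVore, Petrova and Siegel [2] design PINN losses on the cube that attain the best deterministic energy error. For $f\in H^s$ with $s>d/2$, this is $N^{-s/d}$.

(iv) *Randomized algorithms.* The exponent $(s+1)/d$ is known from Heinrich's work on Sobolev embeddings [12], where specially constructed algorithms attain it. The question here is whether minimizers of a PINN loss attain it in the presence of singularities.

### 1.2. Our contributions

We enrich the network with all singular functions of exponent less than a number $\Lambda$, and set
$$\alpha(s,\Lambda)=\min(s,\Lambda-1)+\min(1,\Lambda-1). \tag{1.3}$$

(i) For $d=2,3$, every $s\ge0$ and every $\Lambda>1$, the energy error is at most of order $N^{-\alpha/d+\delta}$ (Theorem 4.5 and Corollary 4.6). No extra regularity of $u$ is assumed, and $f$ may be unbounded.

(ii) If $\Lambda\ge\max(2,s+1)$, then $\alpha=s+1$, which no algorithm can improve (Proposition 5.1). The learned coefficient, or edge intensity function, of exponent $\lambda$ then converges at the rate $N^{-(s+1-\lambda)/d+\delta}$.

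(iii) For $d=2$ and large penalties, (1.3) is the exact exponent whenever $\Lambda$ is the first omitted singular exponent and is not an integer (Theorem 5.3).

The hypotheses of [13] imply $f\in H^1(\Omega)$. Under them, we obtain an $H^1$ error $\varepsilon$ from $\varepsilon^{-1-\delta}$ points and parameters.

We keep the independent uniform sampling and the $L^2$ penalties of [13], and make several changes. The cutoff is smooth, the edge functions have a Bessel profile, the network weights are bounded layer by layer, and the penalties grow with $N$. The optimal energy rate also uses slightly corrected Monte Carlo weights. Theorem 4.5 covers equal weights as well.

Sections 2 and 3 define the method. Section 4 proves the upper bounds and Section 5 the lower bounds. Two auxiliary lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Deep neural networks

Let $\varrho=\tanh$, and fix a depth $L\ge2$. Let $\mathcal D$ be the set of scalar functions $\varrho\circ T_{L-1}\circ\cdots\circ\varrho\circ T_1$ on $\mathbb R^d$, where the $T_i$ are affine maps of fixed sizes. The weights and biases of $T_1$ are bounded by $B$, and those of the other maps by $1$. The network class is
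$$\mathcal W=\Big\{\sum_{i=1}^Wc_i\varphi_i:\ \varphi_i\in\mathcal D,\ \sum_i|c_i|\le M\Big\}.$$
It has $O(W)$ parameters, all trainable. For $L=2$ it consists of ordinary networks with one hidden layer. For $B\ge1$, the chain rule gives $\|\varphi\|_{C^k}\le c_kB^k$ on $\mathcal D$.

### 2.2. Physics informed neural networks

For penalties $\sigma_D,\sigma_N\ge1$, the continuous loss is
$$\mathcal L(v)=\|f+\Delta v\|^2+\sigma_D\|v\|_{L^2(\Gamma_D)}^2+\sigma_N\|\partial_\nu v\|_{L^2(\Gamma_N)}^2 .$$
Draw an even number $N$ of independent uniform points $X_i$ in $\Omega$. Let $Q_D$ and $Q_N$ be the Monte Carlo rules on $\Gamma_D$ and $\Gamma_N$, each with $N_b$ independent uniform points. Terms on $\Gamma_N$ are omitted if it is empty. The empirical loss is
$$\widehat{\mathcal L}(v)=Q\big((f+\Delta v)^2\big)+\sigma_DQ_D(v^2)+\sigma_NQ_N\big((\partial_\nu v)^2\big),\qquad Qg=\sum_{i=1}^N\mathsf w_i\,g(X_i).$$
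We consider *equal weights* $\mathsf w_i=|\Omega|/N$, as in [13], and *calibrated weights*, defined next.

Take a shape-regular, quasi-uniform simplicial mesh of $\Omega$ of size $\ell$. Let $V$ be the space of discontinuous piecewise polynomials of degree at most $2p$. Let $\Psi$ be the column vector of a cellwise orthonormal basis of $V$, and write $Ig=\int_\Omega g$. Split the indices into fixed halves $J_1,J_2$, and put
$$Q_ag=\frac{2|\Omega|}{N}\sum_{i\in J_a}g(X_i),\qquad \mathsf G_a=Q_a(\Psi\Psi^\top),\qquad a=1,2.$$
Set $\mathsf G_a^\dagger=\mathsf G_a^{-1}$ if $\|\mathsf G_a-\mathrm{Id}\|_2\le\frac12$, and $\mathsf G_a^\dagger=0$ otherwise. The calibrated weights are
$$\mathsf w_i=\frac{|\Omega|}N\Big(1+\Psi(X_i)^\top\mathsf G_a^\dagger\,(I-Q_{3-a})\Psi\Big),\qquad i\in J_a. \tag{2.1}$$
This is a control variate rule with sample splitting, in the spirit of [19, 21]. The weights do not depend on $f$ and are computed from small systems on the cells.

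## 3. Singularity enriched PINN

### 3.1. Singular function representation

Fix a vertex, drop its index $j$, and let $G_\rho=\{0<r<\rho,\ 0<\theta<\omega\}$. Here "b.c." means the homogeneous boundary conditions on the two sides, and "smooth" means the restriction of a $C^\infty(\mathbb R^2)$ function.

Put $\phi_\lambda(\theta)=\sin\lambda\theta$ if the side $\theta=0$ is Dirichlet, and $\phi_\lambda(\theta)=\cos\lambda\theta$ otherwise. The set $E$ of exponents is
$$\{k\pi/\omega:k\ge1\},\qquad\{k\pi/\omega:k\ge0\},\qquad\{(k-\tfrac12)\pi/\omega:k\ge1\}$$
in the Dirichlet, Neumann and mixed cases, respectively. The functions $\phi_\lambda$, $\lambda\in E$, form an orthogonal basis of $L^2(0,\omega)$. For the *singular exponents* $\lambda\in E^*=E\setminus\{0,1\}$, set
$$\psi_\lambda=r^\lambda\phi_\lambda\quad(\lambda\notin\mathbb Z),\qquad \psi_\lambda=\partial_\lambda(r^\lambda\phi_\lambda)\quad(\lambda\in\mathbb Z).$$
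For $\kappa\ge0$, let $A_\kappa=-\Delta+\kappa^2$ in the plane, and define
$$\mathcal I_\lambda(t)=\sum_{i\ge0}\frac{(t/2)^{2i}}{i!\,(\lambda+1)\cdots(\lambda+i)},\qquad \psi_\lambda^\kappa=\mathcal I_\lambda(\kappa r)\psi_\lambda .$$
The modified Bessel equation gives $A_\kappa(\mathcal I_\lambda(\kappa r)r^\lambda\phi_\lambda)=0$ for all $\lambda\ge0$. Differentiating in $\lambda$ at an integer $m\in E^*$ gives
$$A_\kappa\psi_m^\kappa=-A_\kappa\big((\partial_\lambda\mathcal I_\lambda)|_{\lambda=m}(\kappa r)\,r^m\phi_m\big), \tag{3.1}$$
which is smooth and $O(r^m)$.

For noninteger $\lambda$, the function $\psi_\lambda$ satisfies the b.c. The function $\psi_m$ satisfies them on $\theta=0$. On $\theta=\omega$, its boundary datum is $\pm\omega r^m$ (Dirichlet) or $\pm m\omega r^{m-1}$ (Neumann). Multiplication by a radial function preserves the b.c.

A Taylor term cannot cancel a noninteger power or a logarithm. Hence, if $P$ is smooth and $\lambda_0$ is the least exponent with a nonzero coefficient in a finite sum, then
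$$\liminf_{\rho\to0}\rho^{-\lambda_0-1}\Big\|P+\sum_\lambda\gamma_\lambda\psi^\kappa_\lambda\Big\|_{L^2(G_\rho)}>0. \tag{3.2}$$

Call $t>-1$ *admissible* if $t\notin\mathbb Z$ and $t+1\notin E_j$ for every $j$. The next lemma is a form of the classical corner expansion [11, 16]. We prove it by Campanato's dyadic argument [6], to obtain uniformity in $\kappa$.

**Lemma 3.1.** *Let $t$ be admissible and $\kappa\in[0,1]$. Let $U\in H^1(G_1)$ solve $A_\kappa U=F$ with the b.c., and assume $m_0=\|U\|_{L^2(G_1)}+\|F\|_{H^{t_+}(G_1)}<\infty$. Then*
$$U=\sum_{\lambda\in E^*,\ \lambda<t+1}\gamma_\lambda\psi_\lambda^\kappa+P+Y,$$
*where $P$ is smooth, $Y$ satisfies the b.c., and $|\gamma_\lambda|+\|P\|_{C^k(\overline{G_1})}\le c_km_0$ for all $k$. Moreover, for $\rho\le\frac12$,*
$$\rho^{-2}\|Y\|_{L^2(G_\rho)}+\rho^{-1}\|\nabla Y\|_{L^2(G_\rho)}+\|A_\kappa Y\|_{L^2(G_\rho)}\le c\,m_0\rho^t. \tag{3.3}$$
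*The constants do not depend on $\kappa$.*

*Proof.* We first construct a function $U^0$ satisfying the b.c. such that $F_0=F-A_\kappa U^0$ obeys
$$\|F_0\|_{L^2(G_\rho)}\le c\,m_0\rho^t,\qquad \rho\le1. \tag{3.4}$$
For $t<1$ take $U^0=0$. The bound is trivial for $t<0$. For $0<t<1$ it follows from $H^t\subset L^{2/(1-t)}$ and Hölder's inequality.

Let $t>1$, so that $F\in C^{t-1}(\overline{G_1})$. Given a homogeneous polynomial $H$ of degree $m-2$, choose a homogeneous polynomial of degree $m$ whose negative Laplacian is $H$. Add a harmonic polynomial of degree $m$ to meet the condition on $\theta=0$. Then remove the defect on $\theta=\omega$ with a multiple of $r^m\phi_m$ if $m\notin E$, or of $\psi_m$ if $m\in E$. Multiply the result by $\mathcal I_m(\kappa r)$.

The product satisfies the b.c. By (3.1), its image under $A_\kappa$ is smooth and equals $H+O(r^m)$. Using this successively for $m=2,\dots,\lfloor t\rfloor+1$ removes the Taylor polynomial of $F$. We obtain $|F_0|\le cm_0r^{t-1}$, and hence (3.4). The function $U^0$ is a smooth function plus multiples of $\psi_m^\kappa$ with $m<t+1$, with the bounds stated in the lemma.

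Now let $\rho_i=2^{-i}$ for $i\ge0$. Let $U_i$ solve $A_\kappa U_i=F_0$ in $G_{\rho_i}$, with the b.c. and with zero values on the arc. Poincaré's inequality gives $\|U_i\|_{L^2(G_{\rho_i})}\le cm_0\rho_i^{t+2}$.

Put $U_{-1}=U-U^0$. The function $H_i=U_{i-1}-U_i$ is a homogeneous $H^1$ solution on $G_{\rho_i}$, with the same bound. Separation of variables gives the orthogonal expansion
$$H_i=\sum_{\lambda\in E}c_{i,\lambda}\mathcal I_\lambda(\kappa r)r^\lambda\phi_\lambda=H_i^-+H_i^+,$$
where $H_i^-$ contains the exponents below $t+1$. For these exponents, $|c_{i,\lambda}|\le cm_0\rho_i^{t+1-\lambda}$, which is summable in $i$.

Let $\lambda^+$ be the least exponent above $t+1$. Since $\mathcal I_\lambda$ is increasing,
$$\|H_i^+\|_{L^2(G_{\rho_k})}\le c\,m_0(\rho_k/\rho_i)^{\lambda^++1}\rho_i^{t+2},\qquad k\ge i.$$
Define $Y=U-U^0-\sum_{i\ge0}H_i^-$. On $G_{\rho_k}$,
$$Y=U_k+\sum_{i\le k}H_i^+-\sum_{i>k}H_i^- .$$
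Summing the geometric series gives $\|Y\|_{L^2(G_{\rho_k})}\le cm_0\rho_k^{t+2}$. Since $A_\kappa Y=F_0$, Caccioppoli's inequality completes (3.3). The terms of $\sum_iH_i^-$ with integer exponents are smooth and are included in $P$. ∎

By (3.2), the coefficients $\gamma_\lambda$ are unique, linear in $U$ and independent of $t$. Replacing $U$ by $U(\rho\,\cdot)$ multiplies $\gamma_\lambda$ by $\rho^\lambda$. For integer exponents this follows from
$$\psi_m(\rho x)=\rho^m\big(\psi_m(x)+(\log\rho)\,r^m\phi_m\big). \tag{3.5}$$

### 3.2. Two- and three-dimensional problems

Fix $R\le1$ such that the sets $\Omega_0\cap\{r_j<2R\}$ are disjoint sectors, and put $R_n=R/(1+\xi_n)$. The mode $u_n$ solves $A_{\xi_n}u_n=f_n$ in $\Omega_0$.

If $\|f\|_s<\infty$, Lemma 3.1 at the scale $R_n$ defines the coefficients $\gamma^*_{j,\lambda,n}$ of $u_n$ for all $\lambda\in E_j^*$ with $\lambda<s+1$. For $d=2$ these are the stress intensity factors. For $d=3$ they are the Fourier coefficients of the edge intensity function.

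Let $\eta\in C^\infty([0,\infty))$ equal $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Given $\Lambda>0$ and a resolution $h>0$, define
$$S_{j,\lambda,n}=\eta(r_j/R_n)\,\psi_{j,\lambda}^{\xi_n}\,Z_n,\qquad \mathbb J=\{(j,\lambda,n):\lambda\in E_j^*,\ \lambda<\Lambda,\ R_n\ge4h\}.$$
There are $O(h^{2-d})$ such functions. The SEPINN approximation $\hat u$ minimizes $\widehat{\mathcal L}$ over
$$\mathcal U=\Big\{w+\sum_{\mathbb J}\gamma_{j,\lambda,n}S_{j,\lambda,n}:\ w\in\mathcal W,\ |\gamma_{j,\lambda,n}|\le M\Big\}.$$
A minimizer exists by compactness. We denote its coefficients by $\hat\gamma_{j,\lambda,n}$. In any such sum, coefficients with indices outside $\mathbb J$ are taken to be zero.

## 4. Error analysis

Fix $s\ge0$, $\epsilon\in(0,\frac1{20}]$, $q\ge6$ and $b\ge s+q+\Lambda+7$. From now on,
$$\begin{gathered}B=h^{-1-\epsilon},\qquad M=h^{-b},\qquad \ell=h^{1+3\epsilon},\qquad N_0=h^{-d(1+4\epsilon)},\\ W,N\ge N_0,\qquad N_b\ge N_0^{1-1/d},\qquad 1\le\sigma_D,\sigma_N\le h^{-q}.\end{gathered} \tag{4.1}$$
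Put $\vartheta=(N_0/N)^{1/2}$ for equal weights and $\vartheta=0$ for calibrated weights.

Constants $c$ may depend on the geometry and on the fixed parameters, including $p$. They do not depend on $h,W,N,N_b$, the penalties, or $f$ with $\|f\|_s\le1$. We always take $h$ sufficiently small.

The symbol $\mathfrak n$ denotes a remainder of modulus at most $ch^{K(p)}$, where $K(p)\to\infty$ as $p\to\infty$. This property survives square roots and multiplication by powers of $h$ whose exponents do not depend on $p$. Only finitely many such remainders occur. We take $p$ so large that each is of smaller order than the power of $h$ with which it is compared.

Let $\mathcal W^c$ be the closed convex hull of $\mathcal W$ in $C^{p+3}(\overline\Omega)$. Define $\mathcal U^c$ like $\mathcal U$, with $\mathcal W^c$ in place of $\mathcal W$. By Section 3.1, $\Delta S_{j,\lambda,n}$ is smooth on $\overline\Omega$, and the boundary datum of $S_{j,\lambda,n}$ is smooth on each closed face. Their $C^k$ norms are at most $c_kh^{-k-2}$.

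Let $g$ be the network part of some $v\in\mathcal U^c$, or $\Delta v$, or $v$ on a Dirichlet face, or $\partial_\nu v$ on a Neumann face. Then
$$\|g\|_{C^k}\le c\,h^{-b-4}B^k,\qquad k\le p+1. \tag{4.2}$$
More generally, call $g$ *resolved* if $\|g\|_{C^k}\le ch^{-2b}h^{-(1+2\epsilon)k}$ for $k\le p+1$. By Taylor's formula, on each cell a resolved function differs in $C^2$ from a polynomial of degree at most $p$ by
$$c\,h^{-2b}\ell^{-2}h^{\epsilon(p+1)}=\mathfrak n$$
or less. The same holds on boundary cells and on the sectors $G_\ell$.

We also need a smoothing operator. Fix an integer $m\ge p+\Lambda+3$. Let $\mathsf A\ge1$ be the self-adjoint operator in $L^2(\Omega_0)$ with $\|\mathsf A^mg\|=\|g\|_{H^m(\Omega_0)}$. By interpolation, $\|\mathsf A^tg\|\simeq\|g\|_{H^t(\Omega_0)}$ for $0\le t\le m$. Its spectral projection $\mathsf P_\rho$ onto $[1,1/\rho]$ therefore satisfies, for $0\le t_1,t_2\le m$,
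$$\|\mathsf P_\rho g\|_{H^{t_2}}\le c\rho^{-(t_2-t_1)_+}\|g\|_{H^{t_1}},\qquad \|g-\mathsf P_\rho g\|_{(H^{t_2})'}\le c\rho^{t_1+t_2}\|g\|_{H^{t_1}}. \tag{4.3}$$

The first lemma gives an approximation that meets the boundary conditions exactly, so its loss does not depend on the penalties.

**Lemma 4.1.** *Let $0\le s<\Lambda-1$ and $\|f\|_s\le1$. There is a function $v=w+\sum_{\mathbb J}\gamma_{j,\lambda,n}S_{j,\lambda,n}$ that satisfies the boundary conditions of (1.1), with*
$$\|f+\Delta v\|\le ch^s,\qquad \|u-v\|_{H^1(\Omega)}\le ch^{s+1}, \tag{4.4}$$
$$|\gamma_{j,\lambda,n}|\le ch^{-\Lambda},\qquad\|w\|_{C^k(\overline\Omega)}\le ch^{-k-\Lambda-1}\quad(k\le p+3), \tag{4.5}$$
$$\sum_n|\gamma^*_{j,\lambda,n}-\gamma_{j,\lambda,n}|^2\le ch^{2(s+1-\lambda)}\qquad(\lambda\in E_j^*,\ \lambda<s+1). \tag{4.6}$$
*In particular, $\Delta v$ is resolved.*

*Proof. Step 1: smoothing the source.* Call $n$ retained if $R_n\ge4h$. Put $g_n=\mathsf P_hf_n$ for retained $n$, and $g_n=0$ otherwise. Let $y_n$ solve $A_{\xi_n}y_n=g_n$ in $\Omega_0$ with the homogeneous boundary conditions.

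Write $\|y\|_{*,n}=\|\nabla y\|+(1+\xi_n)\|y\|$ and $\rho_n=\min(h,R_n)$. Poincaré's inequality on $H^1_D$ shows that $A_{\xi_n}$ is coercive in this norm, uniformly in $n$. Using (4.3) for retained modes and (1.2) for the others, we get
$$\|f_n-g_n\|\le c\rho_n^sa_n,\qquad \|f_n-g_n\|_{H^s}\le ca_n,\qquad\|u_n-y_n\|_{*,n}\le c\rho_n^{s+1}a_n. \tag{4.7}$$
Coercivity also gives $\|y_n\|\le cR_n^2\|g_n\|\le cR_n^{s+2}a_n$.

*Step 2: removing the remainders at the vertices.* Fix an admissible $t\in(s,\Lambda-1)$, a retained $n$ and a vertex. Apply Lemma 3.1 to $U=y_n(R_n\cdot)$, with $\kappa=\xi_nR_n$ and $F=R_n^2g_n(R_n\cdot)$. By scaling and (4.3),
$$m_0\le c\big(R_n^{-1}\|y_n\|+R_n\|g_n\|+R_n^{1+t}\|g_n\|_{H^t}\big)\le cR_n^{1+t}h^{s-t}a_n .$$
Scaling back and using (3.5), we obtain on $G_{R_n}$
$$y_n=\Sigma_{j,n}+P_{j,n}+Y_{j,n},\qquad \Sigma_{j,n}=\sum_{\lambda<t+1}\gamma_{j,\lambda,n}\psi_{j,\lambda}^{\xi_n}.$$
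Here $|\gamma_{j,\lambda,n}|\le ch^{-\Lambda}$ and $\|P_{j,n}\|_{C^k}\le ch^{-k-\Lambda}$. The remaining coefficients are set to zero. Estimate (3.3) with $\rho=h/R_n$ gives
$$h^{-2}\|Y_{j,n}\|_{L^2(G_h)}+h^{-1}\|\nabla Y_{j,n}\|_{L^2(G_h)}+\|A_{\xi_n}Y_{j,n}\|_{L^2(G_h)}\le ch^sa_n .$$

Put $\eta_j=\eta(r_j/h)$ and $v_n=y_n-\sum_j\eta_jY_{j,n}$. Let $v=\sum v_nZ_n$, summed over the retained modes. The cutoffs are radial, so $v$ satisfies the boundary conditions. The product rule gives
$$\|A_{\xi_n}(\eta_jY_{j,n})\|\le ch^sa_n,\qquad \|\eta_jY_{j,n}\|_{*,n}\le ch^{s+1}a_n.$$
Together with (4.7), this proves (4.4).

*Step 3: the regular part.* The modes of $w$ are
$$w_n=\Big(1-\sum_j\eta_j\Big)y_n+\sum_j\Big[\eta_jP_{j,n}+\big(\eta_j-\eta(r_j/R_n)\big)\Sigma_{j,n}\Big].$$
The terms containing $y_n$ or $\Sigma_{j,n}$ vanish within distance $h/2$ of the vertices. Elsewhere, a ball whose radius is a small multiple of $h$ meets at most one side. Since $h\xi_n\le1$, the scaled interior and flat-boundary $H^{k+2}$ estimates bound the derivatives of $y_n$ of order $k$ there by
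$$ch^{-k-1}\Big(\|y_n\|+\sum_{i\le k}h^{2+i}\|g_n\|_{H^i}\Big)\le ch^{-k-1}.$$
Thus $\|w_n\|_{C^k}\le ch^{-k-\Lambda}$. Summing over at most $c/h$ modes gives (4.5).

*Step 4: the coefficients.* Let $\lambda<s+1$, and let $n$ be any mode. Apply Lemma 3.1, with an admissible index in $(\lambda-1,s)$, to $(u_n-y_n)(\rho_n\cdot)$. If both sides are Neumann, first subtract the mean over $G_1$. This does not change the coefficients, and it changes $F$ by a constant of size at most $c\xi_n\|u_n-y_n\|$. Poincaré's inequality on $G_1$ and (4.7) give
$$\rho_n^\lambda|\gamma^*_{j,\lambda,n}-\gamma_{j,\lambda,n}|\le c\big(\|u_n-y_n\|_{*,n}+\rho_n\|f_n-g_n\|+\rho_n^{1+s}\|f_n-g_n\|_{H^s}\big)\le c\rho_n^{s+1}a_n .$$
Since $\rho_n\le h$, (4.6) follows. ∎

The next two lemmas are proved in the appendix. The first shows that $\mathcal U$ is convex up to a negligible error. This will replace Galerkin orthogonality.

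**Lemma 4.2.** (i) *For every $v\in\mathcal U^c$ there is $\tilde v\in\mathcal U$, with the same singular part, such that $\|v-\tilde v\|_{C^2(\overline\Omega)}\le\mathfrak n$.*

(ii) *If $v$ satisfies (4.5), there is $\tilde v$, with the same singular part, such that $\|v-\tilde v\|_{C^2(\overline\Omega)}\le\mathfrak n$ and $Mh^{\Lambda+6}\tilde v\in\mathcal U^c$.*

**Lemma 4.3.** (i) *For every fixed $g\in L^2(\Omega)$, we have $\mathbb E|(Q-I)g|^2\le cN^{-1}\|g\|^2$.*

(ii) *There is an event $\mathcal E$, not depending on $f$, with probability at least $1-h^q/2$, on which the following hold. The weights satisfy $|N\mathsf w_i/|\Omega|-1|\le ch^{\epsilon/2}$. For all resolved $g_1,g_2$,*
$$|(Q-I)(g_1g_2)|\le\tfrac12\vartheta\|g_1\|\|g_2\|+\mathfrak n. \tag{4.8}$$
*For all $g$ resolved on each face, $\|g\|^2_{L^2(\Gamma_D)}\le2Q_D(g^2)+\mathfrak n$, and likewise on $\Gamma_N$.*

For the stability estimates, put $\mathsf b(v)=\ell^{-1/2}\|v\|_{L^2(\Gamma_D)}+\|\partial_\nu v\|_{L^2(\Gamma_N)}$.

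**Lemma 4.4.** (i) *For $v\in\mathcal U$ there is $\zeta\in H^1(\Omega)$ with $\zeta=v$ on $\Gamma_D$ and $\|\zeta\|_{H^1}\le c\,\mathsf b(v)+\mathfrak n$. Moreover,*
$$\|u-v\|_{H^1(\Omega)}\le c\big(\|f+\Delta v\|_{(H^1_D)'}+\mathsf b(v)\big)+\mathfrak n. \tag{4.9}$$

(ii) *Fix a finite set of singular exponents at a vertex. If $0\le\xi\le1/h$, $|c_\lambda|\le2M$ and $g$ is resolved on $G_\ell$, then*
$$\max_\lambda\ \ell^\lambda|c_\lambda|\le c\Big\|\nabla\Big(g+\sum_\lambda c_\lambda\psi_\lambda^\xi\Big)\Big\|_{L^2(G_\ell)}+\mathfrak n .$$

*Proof.* (i) The function $v$ is continuous on $\Gamma_D$ and resolved on each Dirichlet face. The inverse inequality for polynomials gives $\|v\|_{H^1(\Gamma_D)}\le c\ell^{-1}\|v\|_{L^2(\Gamma_D)}+\mathfrak n$.

At a vertex of a prism, any two of the three faces share an edge. Hence $\Gamma_D$ is a Lipschitz subset of $\partial\Omega$ in both dimensions. Extension, interpolation and the trace theorem give $\zeta$ with $\|\zeta\|^2_{H^1}\le c\|v\|_{L^2(\Gamma_D)}\|v\|_{H^1(\Gamma_D)}$.

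For $g\in H^1_D$, Green's formula gives
$$\int_\Omega\nabla(u-v)\cdot\nabla g=\int_\Omega(f+\Delta v)g-\int_{\Gamma_N}g\,\partial_\nu v .$$
To justify it, take $g$ bounded, excise the sets $\{r_j<\rho\}$ and use $r_j|\nabla v|\to0$; then argue by density. Taking $g=u-v+\zeta$ proves (4.9).

(ii) By (3.2), the quantity
$$\inf_{\deg P\le p}\Big\|\nabla\Big(P+\sum_\lambda c_\lambda\psi_\lambda^\kappa\Big)\Big\|_{L^2(G_1)}$$
is a norm of the vector $(c_\lambda)$. It is continuous in $\kappa\in[0,1]$, so it dominates $\max|c_\lambda|$ up to a uniform constant. Now rescale $G_\ell$ to $G_1$. The function $g$ and the extra terms from (3.5) are resolved, so they can be replaced by polynomials at the cost of $\mathfrak n$. ∎

**Remark 4.1.** The proof in [13] instead uses the estimate $\|\zeta\|\le c(\|\zeta\|_{L^2(\Gamma_D)}+\|\partial_\nu\zeta\|_{L^2(\Gamma_N)})$ for harmonic $\zeta$. This estimate fails when the boundary condition changes type at an angle $\omega\ge\pi$, a threshold familiar from [4]. Indeed, let $\lambda=\pi/(2\omega)$ and $S=\eta(r/R)r^\lambda\sin\lambda\theta$. Let $\zeta$ have Dirichlet datum $g\in C_c^\infty(0,R/2)$ on $\theta=0$ and zero data elsewhere. Then $-\int_\Omega\zeta\Delta S=\lambda\int g(r)r^{\lambda-1}\,dr$, and $r^{\lambda-1}\notin L^2(0,R/2)$. Estimate (4.9) holds for all angles.

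We can now state the main result.

**Theorem 4.5.** *Let $d\in\{2,3\}$, $0\le s<\Lambda-1$, and $0<\beta\le1$ with $\beta<\Lambda-1$. Assume (4.1), with $p$ sufficiently large and $h$ sufficiently small. Let $\|f\|_s\le1$ and $\tau\in[h^q,1)$, and put*
$$\Theta=h^\beta+\vartheta+(\ell\sigma_D)^{-1/2}+\sigma_N^{-1/2}.$$
*With probability at least $1-\tau$, every $\hat u\in\mathcal U$ with $\widehat{\mathcal L}(\hat u)\le\min_{\mathcal U}\widehat{\mathcal L}+h^{2s+2}$ satisfies*
$$\mathcal L(\hat u)^{1/2}\le c\tau^{-1/2}h^s, \tag{4.10}$$
$$\|u-\hat u\|_{H^1(\Omega)}\le c\tau^{-1/2}h^s\Theta, \tag{4.11}$$
$$\Big(\sum_n|\gamma^*_{j,\lambda,n}-\hat\gamma_{j,\lambda,n}|^2\Big)^{1/2}\le c\tau^{-1/2}\ell^{-\lambda}h^s\Theta\qquad(\lambda\in E_j^*,\ \lambda<s+1). \tag{4.12}$$
*The constant $c$ does not depend on $\tau$.*

*Proof.* Let $v$ be given by Lemma 4.1. Write $F_v=f+\Delta v$, $\hat F=f+\Delta\hat u$ and $\mathsf e=\tau^{-1/2}h^s$. Let $e_k$, $k\in\mathbb Z^d$, be the Fourier exponentials of a fixed cube containing $\overline\Omega$ in its interior. Put
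$$\Xi^2=\sum_{|k|\le1/h}(1+|k|^2)^{-1}|(Q-I)(F_ve_k)|^2 .$$
The function $F_v$ is deterministic, so Lemma 4.3(i) gives
$$\mathbb E\,\Xi^2\le cN^{-1}h^{2-d}\log(1/h)\,h^{2s}\le ch^{2s+2}.$$
Apply Markov's inequality to $\Xi^2$ and to the equal-weight averages of $f^2$ and $F_v^2$. With probability at least $1-\tau$, the event $\mathcal E$ occurs and
$$Q(f^2)\le c\tau^{-1}\le ch^{-q},\qquad Q(F_v^2)\le c\,\mathsf e^2,\qquad\Xi\le ch\,\mathsf e. \tag{4.13}$$
The rest of the proof is deterministic.

The weights are positive, so $\widehat{\mathcal L}$ is convex. On $\mathcal U^c$ it is bounded by a fixed power of $1/h$. A perturbation of size $\mathfrak n$ in $C^2$ therefore changes it by $\mathfrak n$. Lemma 4.2(i) gives
$$\widehat{\mathcal L}(\hat u)\le\widehat{\mathcal L}(y)+ch^{2s+2}\qquad\text{for all }y\in\mathcal U^c. \tag{4.14}$$

*Step 1: the loss.* Take $y=\tilde v$ from Lemma 4.2(ii). Since $v$ satisfies the boundary conditions,
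$$\widehat{\mathcal L}(\hat u)\le Q(F_v^2)+ch^{2s+2}\le c\,\mathsf e^2.$$
The function $\hat F-F_v=\Delta(\hat u-v)$ is resolved, so (4.8) gives
$$\|\hat F-F_v\|^2\le2Q\big((\hat F-F_v)^2\big)+\mathfrak n\le c\,\mathsf e^2 .$$
Hence $\|\hat F\|\le c\,\mathsf e$. Lemma 4.3(ii) bounds the boundary terms, and (4.10) follows.

*Step 2: approximate orthogonality.* Let $g\in H^1_D$ with $\|g\|_{H^1}\le1$, so that $\|g\|_\beta\le c$. Apply Lemma 4.1 to the source $g$ with smoothness $\beta$. It gives $v_g$, satisfying the boundary conditions, with $\|g+\Delta v_g\|\le ch^\beta$. Let $\tilde v_g$ be given by Lemma 4.2(ii).

Put $t_0=h^{2s+2+q}$ and $t_1=h^{s+1}$. The choice of $b$ ensures $t_1/t_0\le Mh^{\Lambda+6}$. Since $\mathcal U^c$ is convex and symmetric, it contains $y=(1-t_0)(\hat u\pm t_1\tilde v_g)$. By (4.14), convexity and (4.13),
$$\widehat{\mathcal L}(\hat u)\le\widehat{\mathcal L}(\hat u\pm t_1\tilde v_g)+t_0Q(f^2)+ch^{2s+2}\le\widehat{\mathcal L}(\hat u\pm t_1v_g)+ch^{2s+2}.$$
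Adding $\pm t_1v_g$ does not change the boundary terms, and $Q((\Delta v_g)^2)\le c$ by (4.8). Expanding the square for both signs gives
$$|Q(\hat F\Delta v_g)|\le ch^{s+1}. \tag{4.15}$$

*Step 3: the energy error.* We use duality, as in the least-squares analysis of Bramble and Schatz [3]. Extend $g$ to a periodic $H^1$ function on the cube. Let $g'$ be its Fourier sum over $|k|\le1/h$. Then $g'$ is resolved, $\|g-g'\|\le ch$, and $\|g'+\Delta v_g\|\le ch^\beta$. We have
$$\begin{aligned}I(\hat Fg)={}&I\big(\hat F(g-g')\big)+(I-Q)(F_vg')+(I-Q)\big((\hat F-F_v)g'\big)\\&+Q\big(\hat F(g'+\Delta v_g)\big)-Q(\hat F\Delta v_g).\end{aligned}$$
We bound the five terms in modulus.

- The first is at most $ch\,\mathsf e$, by Step 1.
- The second is at most $c\,\Xi\le ch\,\mathsf e$, by Cauchy–Schwarz in $k$.
- The third is at most $c\vartheta\,\mathsf e+\mathfrak n$, by (4.8).
- The fourth is at most $ch^\beta\mathsf e$, by Cauchy–Schwarz for $Q$ and (4.8).
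- The fifth is bounded by (4.15).

Thus $\|\hat F\|_{(H^1_D)'}\le c\,\mathsf e\,(h^\beta+\vartheta)$. By (4.10), $\mathsf b(\hat u)\le c\,\mathsf e\,((\ell\sigma_D)^{-1/2}+\sigma_N^{-1/2})$. Now (4.9) gives (4.11).

*Step 4: the coefficients.* For a retained mode, $\eta(r_j/R_n)=1$ on the sector $G_\ell$ at $\boldsymbol v_j$. Lemma 4.4(ii) gives
$$\ell^\lambda|\hat\gamma_{j,\lambda,n}-\gamma_{j,\lambda,n}|\le c\|\nabla(\hat u-v)_n\|+\mathfrak n .$$
Square and sum over the retained modes. By Bessel's inequality, the sum is at most $c\|\hat u-v\|_{H^1}^2+\mathfrak n$. Combining this with (4.4), (4.6) and (4.11) proves (4.12). ∎

**Corollary 4.6.** *Let $s\ge0$, $\Lambda>1$, $\delta>0$ and $\|f\|_s\le1$. In (4.1), take $W=N=N_0$, $\sigma_D,\sigma_N\ge h^{-4}$ and $\epsilon$ sufficiently small, and use calibrated weights. For $\tau\in[N^{-1},1)$, with probability at least $1-\tau$, every minimizer satisfies*
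$$\|u-\hat u\|_{H^1(\Omega)}\le c\tau^{-1/2}N^{-\alpha(s,\Lambda)/d+\delta}.$$
*If $\Lambda\ge\max(2,s+1)$, then $\alpha=s+1$. In this case, for $\lambda\in E_j^*$ with $\lambda<s+1$, we also have*
$$\|f+\Delta\hat u\|\le c\tau^{-1/2}N^{-s/d+\delta},\qquad\Big(\sum_n|\gamma^*_{j,\lambda,n}-\hat\gamma_{j,\lambda,n}|^2\Big)^{1/2}\le c\tau^{-1/2}N^{-(s+1-\lambda)/d+\delta}.$$

*Proof.* Apply Theorem 4.5 with smoothness $(\min(s,\Lambda-1)-\epsilon)_+$ and $\beta=\min(1,\Lambda-1)-\epsilon$. Then $\Theta\le ch^\beta$, and $h=N^{-1/(d(1+4\epsilon))}$. ∎

**Remark 4.2.** Let $\Lambda\ge\max(2,s+1)$. The residual bound in Corollary 4.6 also holds for equal weights. Choosing $N=N_0$ or $N=N_0h^{-2}$ in Theorem 4.5, these weights give the energy rate $N^{-\max(s/d,\,(s+1)/(d+2))+\delta}$. So the equal-weight loss converges at an algebraic rate for every $f\in L^2(\Omega)$.

## 5. Sharpness of the rates

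The first bound is of a known type [12]. We include its proof, which follows Bakhvalov's method [1].

**Proposition 5.1.** *Consider any randomized, possibly adaptive, algorithm that computes $\tilde u$ from at most $N$ values of $f$. For each of the inequalities*
$$\|u-\tilde u\|_{H^1(\Omega)}\ge cN^{-(s+1)/d},\qquad\|f+\Delta\tilde u\|\ge cN^{-s/d},$$
*there is $f\in C_c^\infty(\Omega)$ with $\|f\|_s\le1$ for which it holds with probability at least $\frac12$.*

*Proof.* In a fixed cube compactly contained in $\Omega$, take $2N$ disjointly supported bumps $\chi_i$ of height one and width $\rho\simeq N^{-1/d}$. Let $f=c_0\rho^s\sum_i\varepsilon_i\chi_i$, with independent random signs. For small $c_0$, we have $\|f\|_s\le1$, by direct computation for integer $s$ and interpolation otherwise.

Condition on the randomness of the algorithm and on the values it observes. At least $N$ signs remain independent and uniform. The functionals $l_i(y)=\int\nabla y\cdot\nabla\chi_i/\|\nabla\chi_i\|$ satisfy
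$$\sum_il_i(y)^2\le\|\nabla y\|^2,\qquad l_i(u)=c\,\varepsilon_i\rho^{s+1+d/2}.$$
With probability at least $\frac12$, at least half of the unobserved indices have $\varepsilon_il_i(\tilde u)\le0$. Then $\|\nabla(u-\tilde u)\|^2\ge cN\rho^{2s+2+d}$. Averaging over the signs yields a fixed $f$.

For the second inequality, use $l_i(y)=-\int\chi_i\Delta y/\|\chi_i\|$, for which $l_i(u)=c\,\varepsilon_i\rho^{s+d/2}$. ∎

Now let $d=2$, and let $\mu\in E_j^*$ be a noninteger exponent that is omitted, so $\Lambda\le\mu$. For $\mu<2$, a modified dual singular function is almost orthogonal to the Laplacian of every trial function with small boundary data.

**Lemma 5.2.** *Let $\mu<2$. There are a harmonic function $z\not\equiv0$ on $\Omega$, independent of $h$, and a function $z_\ell$ equal to $z$ outside the sector $G_\ell$ at $\boldsymbol v_j$, such that*
$$\|z_\ell\|\le c\ell^{-(\mu-1)_+},\qquad|I(z_\ell\Delta v)|\le c\ell^{-2}\mathsf b(v)+\mathfrak n\quad\text{for all }v\in\mathcal U.$$

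*Proof.* Put $z_0=\eta(r/R)r^{-\mu}\phi_\mu$. Its pointwise Laplacian is supported in $R/2\le r\le R$. Let $y\in H^1_D$ solve (1.1) with this source. Then $z=z_0+y$ is harmonic, and it is nonzero because $z_0\notin H^1$.

Let $\chi$ be smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. Put
$$k(r)=r^{-2}\big((r\partial_r)^2-\mu^2\big)(\chi r^{-\mu}).$$
Adding $\chi_1\in C_c^\infty(0,1)$ to $\chi$ changes the moment $\int_0^1k(r)r^{i+1}dr$ by $(i^2-\mu^2)\int_0^1\chi_1r^{i-\mu-1}dr$. Since $\mu\notin\mathbb Z$, we can choose $\chi$ so that these moments vanish for $i=0,\dots,p$.

Set $z_\ell=\chi(r/\ell)z_0+y$. It belongs to $H^1_D$ and satisfies the boundary conditions, and
$$\Delta z_\ell=\ell^{-\mu-2}k(r/\ell)\phi_\mu .$$
Direct integration gives the stated $L^2$ bound, and also $\|z_\ell\|_{H^1}+\|\Delta z_\ell\|_{L^{2/\mu}}\le c\ell^{-2}$.

By the moment conditions, $\Delta z_\ell$ is orthogonal to polynomials of degree at most $p$. It is also orthogonal to the enrichment functions. Those at $\boldsymbol v_j$ have angular factors $\phi_\lambda$ with $\lambda\ne\mu$, and the others vanish on $G_\ell$. The network part of $v$ is resolved, so $I(v\Delta z_\ell)=\mathfrak n$.

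With $\zeta$ from Lemma 4.4(i), Green's formula gives
$$I(z_\ell\Delta v)=I\big((v-\zeta)\Delta z_\ell\big)-I(\nabla z_\ell\cdot\nabla\zeta)+\int_{\Gamma_N}z_\ell\,\partial_\nu v .$$
The claim follows from the trace theorem and the embedding $H^1\subset L^{2/(2-\mu)}$. ∎

Parts (i) and (ii) below describe a pollution effect; see [24] for its finite element counterpart.

**Theorem 5.3.** *Let $d=2$, and let $\mu\ge\Lambda$ be a noninteger singular exponent. Assume (4.1) with calibrated weights, $\sigma_D,\sigma_N\ge h^{-6}$, $p$ sufficiently large and $h$ sufficiently small. In each case below there is a deterministic $f$ with $\|f\|_s\le1$ such that, on the event $\mathcal E$, every minimizer satisfies the stated bound.*

(i) *If $\mu<2$, then $\|u-\hat u\|_{L^2(\operatorname{supp}f)}\ge c\ell^{2(\mu-1)_+}$, with $f\in C_c^\infty(\Omega)$ independent of $h$.*

(ii) *If $1<\mu<2$ and $s\le\mu-1$, then $\|u-\hat u\|\ge c\ell^{s+\mu-1}$.*

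(iii) *If $\mu>2$, then $\|u-\hat u\|_{H^1}\ge c\ell^\mu$, with $f\in C^\infty(\overline\Omega)$ independent of $h$.*

*Proof.* Let $\mathcal B^2$ be the boundary part of $\mathcal L(\hat u)$. Since $\epsilon\le\frac1{20}$, we have $\ell^{-5/2}h^3\le h^{1/8}$. For $\mu<2$, Lemma 5.2 therefore gives
$$|I(z_\ell\Delta\hat u)|\le ch^{1/8}\mathcal B+\mathfrak n. \tag{5.1}$$

(i) Choose $f\in C_c^\infty(\Omega)$ with $I(fz)\neq0$ and $\|f\|_s\le1$. Put $\hat F=f+\Delta\hat u$. For small $h$,
$$|I(fz)|=|I(z_\ell\hat F)-I(z_\ell\Delta\hat u)|\le c\ell^{-(\mu-1)_+}\mathcal L(\hat u)^{1/2}+\mathfrak n .$$
Hence $\mathcal L(\hat u)\ge c\ell^{2(\mu-1)_+}$.

Since $t\hat u\in\mathcal U$ for $0\le t\le1$, the derivative of $\widehat{\mathcal L}(t\hat u)$ at $t=1$ is nonpositive. This says that $\widehat{\mathcal L}(\hat u)\le Q(\hat Ff)$. Both $f$ and $\hat F$ are resolved, so Lemma 4.3(ii) gives
$$\mathcal L(\hat u)\le2I(\hat Ff)+\mathfrak n=-2I\big((u-\hat u)\Delta f\big)+\mathfrak n .$$
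The two bounds on $\mathcal L(\hat u)$ prove (i).

(ii) Let $\mathsf P=\mathsf P_\rho$ with $\rho=h^{1+2\epsilon}$. Put $f=a\,\mathsf Pz_\ell$ with $a=c_0\ell^{s+\mu-1}$. By (4.3), $f$ is resolved, and $\|f\|_s\le1$ for small $c_0$. If $g$ satisfies (4.2) on $\Omega$, then $\|g-\mathsf Pg\|\le\mathfrak n$, and therefore
$$I(fg)=a\,I(z_\ell g)+\mathfrak n. \tag{5.2}$$

Put $\mathcal A^2=\|\Delta\hat u\|^2+\mathcal B^2$. Expand $\widehat{\mathcal L}(\hat u)\le\widehat{\mathcal L}(0)$, and use Lemma 4.3(ii), (5.2) and (5.1). This gives
$$\mathcal A^2\le4|Q(f\Delta\hat u)|+\mathfrak n\le c\,a\,h^{1/8}\mathcal A+\mathfrak n .$$
Estimate (4.9), applied with zero source, now yields $\|\hat u\|_{H^1}\le c\,a\,h^{1/8}$.

On the other hand, fix $g\in C_c^\infty(\Omega)$ with $I(gz)=1$. By (5.2), $-I(u\Delta g)=I(fg)=a+\mathfrak n$. So $\|u\|\ge ca$, and (ii) follows.

(iii) Let $u$ be a small fixed multiple of $\eta(r/R)\psi_\mu$, and let $f=-\Delta u$. Apply Lemma 4.4(ii) to $u-\hat u$, including $\mu$ in the set of exponents. ∎

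Take $N=N_0$, so that $\ell\ge N^{-1/2}$, and let $\Lambda=\mu>1$. Theorem 5.3 and Proposition 5.1 then give a worst-case energy error of at least $cN^{-\alpha(s,\mu)/2}$ in all four regimes:

| | $s\le\mu-1$ | $s\ge\mu-1$ |
|---|---|---|
| $1<\mu<2$ | $\alpha=s+\mu-1$, by (ii) | $\alpha=2(\mu-1)$, by (i) |
| $\mu>2$ | $\alpha=s+1$, by Proposition 5.1 | $\alpha=\mu$, by (iii) |

These match Corollary 4.6. If an exponent $\mu<1$ is omitted, part (i) shows that the method need not converge at all.

**Example 5.1.** Consider the Dirichlet problem on the L-shaped domain, with $f\in H^1(\Omega)$ and the parameters of Theorem 5.3. The only singular exponents below $2$ are $\frac23$ and $\frac43$. Without enrichment, convergence fails for some smooth sources. With the single function $r^{2/3}\sin\frac{2\theta}3$ used in [13], the exact worst-case exponent in $N$ is $\frac13$, in both $L^2$ and $H^1$. Adding $r^{4/3}\sin\frac{4\theta}3$ raises the energy exponent to the optimal value $1$, although this function already belongs to $H^2$.

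## 6. Conclusions

With enough singular functions and calibrated weights, SEPINN attains the optimal randomized exponent in the energy norm on polygons and prisms, for every $s\ge0$. It also recovers the singular coefficients. In two dimensions and for large penalties, formula (1.3) gives the exact cost of truncating the enrichment at a noninteger exponent.

Several limitations remain. The rates lose an arbitrarily small power of $N$, and the dependence on the failure probability is polynomial, whereas it is logarithmic in [13]. The results concern global near-minimizers and say nothing about a particular training algorithm. For $d=3$ and $s\ge\frac12$, the source must be compatible with the two bases. We have not determined whether equal weights attain the optimal energy exponent, or what the exact exponents are for small penalties.

## Appendix A. Technical preliminaries

*Proof of Lemma 4.2.* (i) Choose one point in each cell. Let $\mathcal Jw$ be the vector of all derivatives of $w$ of order at most $p$ at these points. Its dimension is $D\le c\ell^{-d}$, so $D+1\le W$ for small $h$.

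For $w\in\mathcal W^c$, the vector $\mathcal Jw$ lies in the convex hull of the compact set $\mathcal J(\pm M\mathcal D)$. By Carathéodory's theorem, there is $\tilde w\in\mathcal W$ with $\mathcal J\tilde w=\mathcal Jw$. Taylor's formula and (4.2) give $\|w-\tilde w\|_{C^2}\le\mathfrak n$.

(ii) We use a Fourier representation of the kind introduced by Irie and Miyake [15]. Extend $w$ to $\mathbb R^d$ with Stein's extension operator. Then $\|w\|_{H^k(\mathbb R^d)}\le ch^{-k-\Lambda-1}$ for $k\le p+3$. Write $w(x)=\int\hat w(\xi)e^{i\xi\cdot x}d\xi$. For any fixed $c_1>0$, Cauchy–Schwarz gives
$$\|\hat w\|_{L^1}\le c\|w\|_{H^2}\le ch^{-\Lambda-3},\qquad\int_{|\xi|>c_1B}(1+|\xi|)^2|\hat w|\,d\xi\le cB^{4-p}\|w\|_{H^p}=\mathfrak n .$$

Let $\varrho_L$ be the $(L-1)$-fold iterate of $\tanh$, and put $\chi(y)=\varrho_L(y+1)-\varrho_L(y)$. This function is positive, and it decays exponentially together with its derivatives. Hence there is $t>0$ with $C_t=\int\chi(y)e^{-ity}dy\ne0$. A change of variables gives
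$$e^{i\xi\cdot x}=C_t^{-1}\int_{\mathbb R}\chi(\xi\cdot x/t+y)\,e^{-ity}\,dy .$$
Choose $c_1$ such that $|\xi|\le c_1B$ implies $|\xi|/t\le B$ and $|\xi\cdot x|/t\le B/2$ on $\Omega$. For these $\xi$, restricting the integral to $|y|\le B-1$ causes an error in $C^2(\overline\Omega)$ that is exponentially small in $B$.

Insert the restricted integral into the Fourier integral over $|\xi|\le c_1B$, and take real parts. The result $\tilde w$ satisfies $\|w-\tilde w\|_{C^2}\le\mathfrak n$. It is an integral of elements of $\mathcal D$ against a signed measure of total variation at most $cB\|\hat w\|_{L^1}\le h^{-\Lambda-6}$. The singular coefficients obey the same bound by (4.5). This proves (ii). ∎

*Proof of Lemma 4.3.* Equal weights correspond to $\mathsf G_a^\dagger=0$ in (2.1). Put $\Pi_ag=\Psi^\top\mathsf G_a^\dagger Q_a(\Psi g)$. Then
$$(Q-I)g=\frac12\sum_{a=1}^2(Q_{3-a}-I)(g-\Pi_ag). \tag{A.1}$$

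(i) If $\mathsf G_a^\dagger\ne0$, then $\Pi_a$ is the $Q_a$-orthogonal projection onto $V$, and
$$\|\Pi_ag\|^2\le2Q_a\big((\Pi_ag)^2\big)\le2Q_a(g^2).$$
Otherwise $\Pi_ag=0$. So $\mathbb E\|\Pi_ag\|^2\le2\|g\|^2$. Conditionally on the points in $J_a$, the $a$-th summand of (A.1) is an ordinary Monte Carlo error. Its second moment is at most $2|\Omega|N^{-1}\|g-\Pi_ag\|^2$, and (i) follows.

(ii) We use concentration of the Gram matrices, as in [8]. They are block diagonal, with $O(\ell^{-d})$ blocks of fixed size. Each entry is an average of $N/2$ independent variables whose moduli and variances are at most $c\ell^{-d}$. Put $\delta_0=(N_0/N)^{1/2}h^{\epsilon/2}$. Bernstein's inequality and a union bound give
$$\mathbb P\big(\|\mathsf G_a-\mathrm{Id}\|_2>\delta_0\big)\le c\ell^{-d}\exp(-c'N\ell^d\delta_0^2)\le c\ell^{-d}\exp(-c'h^{-\epsilon}).$$
Since $N_b\ell^{d-1}\ge h^{-\epsilon}$, the same bound holds for the Gram matrices on $\Gamma_D$ and $\Gamma_N$, with $\frac12$ in place of $\delta_0$. Let $\mathcal E$ be the event that none of these deviations occurs. For small $h$, its probability is at least $1-h^q/2$.

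On a cell $K$, let $\Psi_K$ and $\mathsf G_{a,K}$ be the corresponding blocks. We have $|\Psi_K|\le c|K|^{-1/2}$. The vector $I\Psi_K$ represents the constant function $1$ on $K$, so
$$(I-Q_a)\Psi_K=(\mathrm{Id}-\mathsf G_{a,K})\,I\Psi_K,\qquad |I\Psi_K|=|K|^{1/2}.$$
On $\mathcal E$, formula (2.1) therefore gives $|N\mathsf w_i/|\Omega|-1|\le c\delta_0$.

Let $P_1,P_2$ be piecewise polynomials of degree at most $p$. For equal weights, $|(Q-I)(P_1P_2)|\le\delta_0\|P_1\|\|P_2\|$, and $\delta_0\le\vartheta/2$. For calibrated weights, (A.1) shows that $Q$ is exact on $V$, which contains $P_1P_2$. On the boundary, $\|P\|^2_{L^2(\Gamma_D)}\le2Q_D(P^2)$ for piecewise polynomials $P$ of degree at most $p$, and likewise on $\Gamma_N$. Replacing resolved functions by their piecewise Taylor polynomials changes each of these quantities by $\mathfrak n$, which completes the proof. ∎
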